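# EXACT TAIL CONDITIONS FOR BUSY-PERIOD ESTIMATION IN THE $M/G/\infty$ QUEUE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bingham and Pitts (1999, *Ann. Inst. Statist. Math.*, **51**, 71–97) estimated the service-time law $G$ of an $M/G/\infty$ queue from idle and busy periods. They proved uniform asymptotic normality when the busy period $Y$ has a finite moment of order greater than four. We prove this, and the validity of their bootstrap bands for $G$, whenever $G$ has finite mean. More generally, suppose that $\limsup_{t\to\infty}\lambda t(1-G(t))<1$, where $\lambda$ is the arrival rate. Then the estimator is uniformly asymptotically normal if and only if $P(Y>t)=o(t^{-2/3})$, and uniformly consistent in probability if and only if $P(Y>t)=o(t^{-1/2})$. For their estimator of the integrated tail of $G$, the exact condition for uniform asymptotic normality is finite variance.

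*Key words and phrases*: Infinite-server queue, busy period, infinite mean, functional central limit theorem, bootstrap, regenerative phenomenon.

## 1. Introduction

We consider an $M/G/\infty$ queue with arrival rate $\lambda$ and service-time law $G$ on $(0,\infty)$, with mean $\alpha\le\infty$. Both $\lambda$ and $G$ are unknown, and the data are $n$ idle and $n$ busy periods. Write $Y$ for a busy period and $H(t)=\int_0^t(1-G(s))ds$.

Bingham and Pitts (1999) introduced plug-in estimators $\hat G_n$ and $\hat H_n$ and studied them in the supremum norm on $[0,\infty)$. Their Theorem 6.1 gives strong consistency if $EY^2<\infty$. Their Theorems 6.2 and 6.3 give a functional central limit theorem and bootstrap confidence bands if $EY^{4+\epsilon}<\infty$ for some $\epsilon>0$. The second assumption comes from Grübel and Pitts (1993), and they leave open how far it can be weakened.

We answer this question in three parts.

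I. *Finite mean.* All three conclusions hold for $\hat G_n$ whenever $\alpha<\infty$, that is, for every queue that has an equilibrium.

II. *Infinite mean.* Suppose only that $\limsup\lambda t(1-G(t))<1$, or more generally that condition (R) of Section 2 holds. Then the central limit theorem for $\hat G_n$ holds exactly when $t^{2/3}P(Y>t)\to0$. Consistency in probability holds exactly when $t^{1/2}P(Y>t)\to0$.

III. *The integrated tail.* The estimator $\hat H_n$ is uniformly consistent exactly when $\alpha<\infty$. It satisfies the central limit theorem exactly when $G$ has finite variance.

The closest later work on busy-period data concerns densities. Hall and Park (2004) bound the pointwise error of a kernel estimator. Moulines *et al.* (2007) bound the integrated squared error in a more general model with finite means. Other observation schemes are treated by Schweer and Wichelhaus (2015), Goldenshluger (2016, 2018) and Goldenshluger and Koops (2019), who use queue lengths or arrivals and departures. We know of no earlier weakening of the moment condition in the uniform theorems of Bingham and Pitts, and of no result of this kind with infinite mean.

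Section 2 contains preliminaries, and Section 3 explains where the exponents come from. The main results (Theorems 4.1, 4.2 and 4.3) are stated in Section 4 and proved in Section 5. Section 6 gives the exact rate for tails of Pareto type, and shows that (R) cannot simply be omitted.

## 2. Theoretical preliminaries

Functions are taken to vanish on $(-\infty,0)$. On $[0,\infty)$ we write $\bar F=1-F$ and
$$f*g(t)=\int_0^tf(t-s)g(s)ds,\qquad f\star F(t)=\int_{[0,t]}f(t-y)dF(y).$$
The unit for $*$ is $\delta$. The letter $c$ denotes a positive constant, depending only on $(\lambda,G)$ and on any subscripts shown.

Start the queue empty, and let $C$ be the busy-period distribution function. Put
$$p=e^{-\lambda H},\quad q=\lambda\bar Gp,\quad V(t)=\int_0^tp,\quad a=\lambda\bar C,\quad m(t)=1+\int_0^ta .$$
Then $p(t)$ is the probability that the queue is empty at time $t$. Its right derivative is $-q$, and $q$ is nonincreasing with $\int q\le1$. Busy periods begin at rate $\lambda p(s)$, so
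$$1=p+p*a.\tag{2.1}$$
This is the Volterra equation of a regenerative phenomenon; see Kingman (1972). Since $p*a=\lambda(V-V\star C)$, differentiation gives
$$q=\lambda(p-p\star C),\qquad G=\frac{p\star C}{p},\qquad(\delta-q)*(\delta+a)=\delta.\tag{2.2}$$
Using in (2.1) the monotonicity of $a$, then that of $p$, and then integrating (2.1), we obtain bounds of the type in Erickson (1973):
$$a(t)V(t)\le1,\qquad p(t)m(t)\le1,\qquad t\le V(t)m(t).\tag{2.3}$$

The expected total idle time is $V(\infty)$, so busy periods are almost surely finite if and only if $V(\infty)=\infty$. We use a somewhat stronger condition:
$$\kappa:=\sup_{t>0}\frac{V(t)}{tp(t)}<\infty.\tag{R}$$
Note that $\kappa\ge1$.

Condition (R) holds if $\limsup\lambda t\bar G(t)<1$, because $t^\theta p(t)$ is then eventually nondecreasing for some $\theta<1$. In particular it holds if $\alpha<\infty$. If instead $\liminf\lambda t\bar G(t)>1$, then $V(\infty)<\infty$, and only finitely many cycles are ever completed.

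**PROPOSITION 2.1.** *Assume* (R), *and define $t_n$ by $V(t_n)=n$, so that $t_n\ge n$. For $0<s\le t$:*

(i) $s/t\le V(s)/V(t)\le(s/t)^{1/\kappa}$;

(ii) $p(s)\le\kappa(t/s)^{1-1/\kappa}p(t)$, *and in particular* $p(t/2)\le2\kappa p(t)$;

(iii) $\bar G(t)\le c/t$ *and* $q(t/2)\le cp(t)/t$;

(iv) $\bar C(t)\le E\min(Y/t,1)\le1/(\lambda tp(t))\le c/V(t)$.

*Moreover, for $b=2,3$,*
$$t^{1-1/b}\bar C(t)\to0\iff tp(t)^b\to\infty\iff np(t_n)^{b-1}\to\infty.\tag{2.4}$$

PROOF. The function $V$ is concave and $(\log V)'(t)\ge1/(\kappa t)$. This gives (i), and also $V(\infty)=\infty$. Part (ii) follows from (i) and $p(s)\le V(s)/s$. For (iii), use
$$\lambda(t/2)\bar G(t)\le\log\{p(t/2)/p(t)\}\le\log2\kappa.$$
Part (iv) follows from $pm\le1$.

If $tp(t)^b\to\infty$, then (iv) gives the first condition in (2.4). Conversely, that condition implies $m(t)=o(t^{1/b})$, while $\kappa p(t)\ge V(t)/t\ge1/m(t)$. Finally, $tp(t)^b$ is comparable to $V(t)p(t)^{b-1}$. The latter equals $np(t_n)^{b-1}$ at $t_n$ and is at least $(n-1)p(t_n)^{b-1}$ on $[t_{n-1},t_n]$. □

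We also use the fact that $C$ has finite variance if and only if $G$ does (Hall (1988), Theorem 2.2).

## 3. Background: heavy tails and the longest busy period

With finite mean and infinite variance, the $M/G/\infty$ queue is a standard model of long-range dependence (Cox (1984)). None of Theorems 6.1–6.3 of Bingham and Pitts applies to it. With infinite mean there is a further difficulty. The denominator $p$ in (2.2) tends to zero, and $a$ is not integrable, so the usual inversion in the Banach algebra $L^1$ is unavailable.

The following heuristic suggests the answer. By (2.2), an observed busy period $y$ should put a jump of about $1/(np(y))$ into $\hat G_n$. If $\lambda t\bar G(t)\to\theta\in(0,1)$, then $p(t)$ is roughly $t^{-\theta}$, and the longest of $n$ busy periods is roughly $n^{1/(1-\theta)}$. Its jump is therefore about $n^{-(1-2\theta)/(1-\theta)}$. This is $o(1)$ for $\theta<1/2$ and $o(n^{-1/2})$ for $\theta<1/3$.

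We shall prove, under (R) and without regular variation, that such jumps occur and are the only obstruction.

## 4. Results

Let $Z_1,Z_2,\dots$ be the idle periods and $Y_1,Y_2,\dots$ the busy periods. They are all independent, and the $Z_i$ are exponential with rate $\lambda$. Let $\hat\lambda_n=n/\sum_1^nZ_i$, and let $\hat C_n$ be the empirical distribution function of $Y_1,\dots,Y_n$.

Consider an alternating renewal process that starts idle, with exponential idle periods of rate $\hat\lambda_n$ and busy periods of law $\hat C_n$. Let $\hat p_n(t)$ be the probability that it is idle at time $t$. The estimators of Bingham and Pitts are
$$\hat H_n=-\hat\lambda_n^{-1}\log\hat p_n,\qquad\hat G_n=\frac{\hat p_n\star\hat C_n}{\hat p_n}.\tag{4.1}$$
(In their notation, $\lambda p=e_\lambda\star U$ and $\lambda p\star C=u$.)

Let $D_\infty$ be the space of right-continuous functions on $[0,\infty)$ with left limits and a finite limit at infinity, with the supremum norm. Convergence in distribution is as in van der Vaart and Wellner (1996), with a tight limit. By the renewal theorem, $\hat p_n(\infty)=1/(1+\hat\lambda_n\bar Y_n)$, where $\bar Y_n$ is the sample mean. So both estimators lie in $D_\infty$. In particular $\|\hat H_n-H\|_\infty=\infty$ when $\alpha=\infty$.

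We begin with consistency.

**THEOREM 4.1.** (i) *If $\alpha<\infty$, then $\|\hat G_n-G\|_\infty\to0$ and $\|\hat H_n-H\|_\infty\to0$ almost surely.*

(ii) *Assume* (R). *Then $\|\hat G_n-G\|_\infty\to0$ in probability if and only if $t^{1/2}\bar C(t)\to0$, or equivalently $te^{-2\lambda H(t)}\to\infty$.*

To describe the limit law, put
$$Lf=\frac{f-q*f+\lambda\bar G\cdot(p*f)}{p},\qquad\psi(t)=\frac1{p(t)}\int_0^tq(s)p(t-s)\{G(t)-G(t-s)\}ds .$$
Let $B_C=B\circ C$, where $B$ is a Brownian bridge, and let $\xi$ be an independent standard normal variable.

**THEOREM 4.2.** (i) *Assume* (R). *Then $\sqrt n(\hat G_n-G)$ converges in distribution in $D_\infty$ if and only if*
$$t^{2/3}\bar C(t)\to0,\quad\textit{or equivalently}\quad te^{-3\lambda H(t)}\to\infty.\tag{4.2}$$
*The limit is the centred Gaussian process $Z_G=L(B_C-q*B_C)+\xi\psi$. Both* (R) *and* (4.2) *hold whenever $\alpha<\infty$.*

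(ii) *Assume $\alpha<\infty$. Then $\sqrt n(\hat H_n-H)$ converges in distribution in $D_\infty$ if and only if $G$ has finite variance. The limit is $Z_H(t)=-\int_0^tZ_G(s)ds$.*

For the bootstrap, draw independently $n$ busy periods from $\hat C_n$ and $n$ exponential idle periods of rate $\hat\lambda_n$. Compute $\lambda_n^*,C_n^*,G_n^*,H_n^*$ from these as above. Let $\hat z_{G,n}(\beta)$ be the $\beta$-quantile of $\sqrt n\|G_n^*-\hat G_n\|_\infty$ given the data, and define $\hat z_{H,n}(\beta)$ likewise.

**THEOREM 4.3.** *Let $0<\beta<1$.*

(i) *Under* (R) *and* (4.2), $P(\sqrt n\|\hat G_n-G\|_\infty\le\hat z_{G,n}(\beta))\to\beta$.

(ii) *If $G$ has finite variance,* $P(\sqrt n\|\hat H_n-H\|_\infty\le\hat z_{H,n}(\beta))\to\beta$.

*Moment conditions.* Among assumptions of the form $EY^\gamma<\infty$ alone, $\gamma=1$ is best possible for $\hat G_n$. Proposition 6.2 gives a queue with $EY^\gamma<\infty$ for all $\gamma<1$ for which $\hat G_n$ is not uniformly consistent.

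*Scope.* The necessity statements concern the estimators (4.1). They are not lower bounds for arbitrary estimators. We do not characterise convergence when (R) fails.

## 5. Proofs

### 5.1 *Preliminaries*

Let $\tilde\lambda>0$, and let $\tilde C$ be a law with finite support in $(0,\infty)$. Define $\tilde p,\tilde H,\tilde G$ as in (4.1). Let $-\tilde q$ be the right derivative of $\tilde p$, and define $\tilde a,\tilde V,\tilde m$ as in Section 2. Then (2.1), (2.2) and $\tilde a\tilde V\le1$ still hold, although $\tilde p$ need not be monotone. Since $\tilde p\star\tilde C=\tilde C-\tilde q*\tilde C$,
$$\tilde G(y)-\tilde G(y-)=\tilde C\{y\}/\tilde p(y).\tag{5.1}$$
The same holds without tildes.

Define
$$w=-(\delta-q)*(\tilde a-a)=\tilde\lambda(p\star\tilde C-p)+q,\qquad r=\sum_{k\ge1}w^{*k}.\tag{5.2}$$
The series converges locally uniformly, because $|w^{*k}(t)|\le\|w\|_\infty^kt^{k-1}/(k-1)!$.

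By (2.2), $(\delta-q)*(\delta+\tilde a)=\delta-w$. Hence $\delta-\tilde q=(\delta-q)*(\delta+r)$, that is,
$$\tilde p=p+p*r,\qquad\tilde q=q-r+q*r.\tag{5.3}$$
Substituting in $1-\tilde G=\tilde q/(\tilde\lambda\tilde p)$ gives the exact formula
$$\tilde\lambda(\tilde G-G)=(\tilde\lambda-\lambda)\bar G+(p/\tilde p)Lr.\tag{5.4}$$

We assume (R) for the rest of Section 5. Split both convolutions in $Lf(t)$ at $t/2$ and apply Proposition 2.1(ii), (iii). This gives
$$|Lf(t)|\le c\sup_{t/2\le s\le t}\frac{|f(s)|}{p(s)}+\frac ct\int_0^t|f|.\tag{5.5}$$

To use (5.4), we need an upper bound for $r$ and a lower bound for $\tilde p$. Both follow from one integral condition. As in Buchmann and Grübel (2003), we use an exponential weight. Put
$$\|f\|_{(\tau)}=\int_0^\infty e^{-s/\tau}|f(s)|ds,\qquad\eta=\frac1{64\kappa}.$$
Call $v$ a *weight* if it is nonnegative and nondecreasing, with $v(2t)\le4\kappa v(t)$. Examples are $1/p$ and $\min(1,t/T)/p(t)$.

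**LEMMA 5.1.** *Suppose $\|w\|_{(\tau)}\le\eta$. Then:*

(i) $\sup_{[0,T]}v|r|\le2e^{T/\tau}\sup_{[0,T]}v|w|$ *for every weight $v$ and every $T>0$;*

(ii) $\tilde p(t)\ge(9\kappa)^{-1}2^{-4^\kappa t/\tau}p(t)$ *for all $t\ge0$.*

PROOF. The norm is submultiplicative, so $\|r\|_{(\tau)}\le2\eta$.

(i) Put $N(f)=\sup_{t\le T}e^{-t/\tau}v(t)|f(t)|$. Splitting at $t/2$ gives
$$N(f*g)\le4\kappa\{N(f)\|g\|_{(\tau)}+N(g)\|f\|_{(\tau)}\}.$$
Since $r=w+w*r$, we get $N(r)\le\frac98N(w)+\frac1{16}N(r)$. As $N(r)$ is finite, (i) follows.

(ii) We use a hitting argument of the kind familiar from Harnack inequalities; compare Bass and Levin (2002).

First let $0<t\le\tau$. Then $\int_0^t|r|\le2e\eta\le1/(8\kappa)$, so by (5.3)
$$\int_0^t|\tilde p-p|\le\frac{V(t)}{8\kappa}\le\frac{tp(t)}8.$$
Thus $\frac78V(t)\le\tilde V(t)\le\frac98V(t)$, and $\{s\in[0,t]:\tilde p(s)<p(t)/2\}$ has measure at most $t/4$. The closed set $A=\{s\in[0,t]:\tilde p(t-s)\ge p(t)/2\}$ therefore satisfies $\int_A\tilde p\ge tp(t)/4$.

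Let $\pi$ be the probability that the right-continuous alternating process is idle at some time in $A$. Idle periods are exponential, so the process starts afresh at the first such time. Hence
$$\tilde p(t)\ge\pi p(t)/2,\qquad\int_A\tilde p\le\pi\tilde V(t)\le\tfrac98\pi\kappa tp(t).$$
Together these give $\tilde p(t)\ge p(t)/(9\kappa)$.

Now put $h=4^{-\kappa}\tau$, so that $V(h)\le V(\tau)/4$. For $t\ge\tau$ and $0\le u\le h$, the process is busy throughout $[u,u+t]$ with probability
$$\int_0^u\tilde p(s)\tilde a(u+t-s)ds\le\tilde V(h)\tilde a(\tau)\le\frac{\tilde V(h)}{\tilde V(\tau)}\le\frac12.$$
Restarting at the first idle time in $[u,u+t]$ gives $\tilde p(t+u)\ge\frac12\min_{[0,t]}\tilde p$. So each step of length $h$ beyond $\tau$ at most halves the minimum. At most $t/h$ steps are needed to reach $t$, and (ii) follows. □

Beyond the data, the estimator obeys a maximum principle.

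**LEMMA 5.2.** *If $\tilde C(T/2)=1$, then $\sup_{[T,\infty)}|1-\tilde G|\le\sup_{[T/2,T]}|1-\tilde G|$.*

PROOF. Call the right side $b$. The two functions $z=b\tilde\lambda\tilde p\pm\tilde q$ are nonnegative on $[T/2,T]$. By (2.2), they are locally absolutely continuous on $[T,\infty)$, and almost everywhere there
$$(e^{\tilde\lambda t}z(t))'=\tilde\lambda e^{\tilde\lambda t}\,z\star\tilde C(t).$$
Proceeding in steps equal to the smallest support point of $\tilde C$, we find $z\ge0$ on $[T,\infty)$. □

From now on, $(\lambda_n,C_n)$ denotes either the sample pair $(\hat\lambda_n,\hat C_n)$ or the bootstrap pair $(\lambda_n^*,C_n^*)$. Probabilities are unconditional unless stated otherwise. The associated functions are $p_n,w_n,r_n,G_n$, and so on. Let $S_n$ and $M_n$ be the sum and the maximum of the $n$ busy periods concerned. Put
$$g_t(y)=\frac{p(t-y)}{p(t)}-1,\qquad W_n(t)=\sqrt n\int g_t\,d(C_n-C),\qquad\xi_n=\sqrt n\Big(\frac{\lambda_n}\lambda-1\Big).$$
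In both cases $\xi_n=O_P(1)$. By (2.2), $\int g_t\,dC=-\bar G(t)$, so (5.2) becomes
$$\sqrt n\,w_n=\lambda_npW_n-\xi_nq.\tag{5.6}$$
Also $g_t\ge0$ on $[0,t]$ and $g_t=-1$ on $(t,\infty)$. Since $\int g_t\,dC\le0$,
$$\int_{[0,t]}g_t\,dC\le\bar C(t).\tag{5.7}$$

**LEMMA 5.3.** *For both pairs, $M_n\le S_n=O_P(t_n)$ and*
$$\lim_{\epsilon\downarrow0}\limsup_nP(\|w_n\|_{(\epsilon t_n)}>\eta)=0.$$

PROOF. Each observation, original or resampled, has law $C$. So for $K\ge1$, Proposition 2.1 gives
$$P(S_n>Kt_n)\le nE\min\{Y/(Kt_n),1\}\le cn/V(Kt_n)\le cK^{-1/\kappa}.$$

Put $f_t(y)=p(t-y)-p(t)$ and $X(t)=\int f_t\,d(C_n-C)$. Let $\rho=1+1/\kappa$ and $\gamma=1-1/\rho$. The inequality of von Bahr and Esseen (1965) states that $E|\sum U_i|^\rho\le2\sum E|U_i|^\rho$ for independent centred $U_i$ and $1\le\rho\le2$. It gives
$$E|X(t)|^\rho\le cn^{1-\rho}\int|f_t|^\rho dC.$$
For the bootstrap pair, apply it conditionally to $C_n^*-\hat C_n$ and then to $\hat C_n-C$.

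Let $t\in[x,2x]$. If $y\le x/2$, then $|f_t(y)|\le yq(x/2)\le c(y/x)p(x)$. For any $y$, Proposition 2.1(ii) and $\rho(1-1/\kappa)<1$ give
$$\int_x^{2x}|f_t(y)|^\rho dt\le2\int_0^{2x}p^\rho\le cxp(x)^\rho.$$
Consequently
$$E\int_x^{2x}|X|^\rho\le cn^{1-\rho}xp(x)^\rho E\min(Y/x,1)\le c\{p(x)/n\}^{\rho-1}.$$

Hölder's inequality now yields $E\int_x^{2x}|X|\le c\{V(x)/n\}^\gamma$. Summing over dyadic intervals, using Proposition 2.1(i), gives the same bound for $E\int_0^x|X|$. Since $V(u\tau)\le(1+u)V(\tau)$,
$$E\|X\|_{(\tau)}=\int_0^\infty e^{-u}\Big(E\int_0^{u\tau}|X|\Big)du\le c\{V(\tau)/n\}^\gamma.$$
For $\tau=\epsilon t_n$ with $\epsilon\le1$, this is at most $c\epsilon^{\gamma/\kappa}$. Now use (5.6) and $\int q\le1$. □

By Lemmas 5.1 and 5.3, for each $K\ge1$ there are random variables $\Gamma_n=O_P(1)$ such that, simultaneously for all weights $v$,
$$\sup_{[0,Kt_n]}p/p_n\le\Gamma_n,\qquad\sup_{[0,Kt_n]}v|r_n|\le\Gamma_n\sup_{[0,Kt_n]}v|w_n|.\tag{5.8}$$

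### 5.2 *Proof of Theorem 4.1*

In this subsection we use the sample pair. Put
$$\omega(x)=\frac1{p(x)\sqrt{V(x)}},\qquad\Omega_n(x)=\sup_{x\le t\le2x}|W_n(t)|.$$

**LEMMA 5.4.** *We have $E\sup_{[0,1]}|W_n|\le c$, and $E\Omega_n(x)\le c\omega(x)$ for all $x>0$.*

PROOF. With $B_n=\sqrt n(\hat C_n-C)$ we have $pW_n=B_n-q*B_n$. For a Vapnik–Červonenkis class, the expected supremum of the empirical process is at most a constant times the $L^2$ norm of the envelope (van der Vaart and Wellner (1996), Theorem 2.14.1). Applied to indicators of half-lines, this gives $E\sup_{s\ge x}|B_n(s)|\le c\bar C(x)^{1/2}$. The first claim follows on taking $x=0$.

For the second, note that
$$p(2x)\Omega_n(x)\le2\sup_{s\ge x/2}|B_n(s)|+q(x/2)\int_0^{x/2}|B_n|.$$
For $s\le x$ we have $\bar C(s)\le c/V(s)\le cx/(sV(x))$. Also $q(x/2)\le c/x$. So the right side has mean at most $cV(x)^{-1/2}$. □

**PROPOSITION 5.5.** *We have $\|\hat G_n-G\|_\infty=O_P(d_n)$, where*
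$$d_n=n^{-1/2}\sum_{j\ge0:\,2^j\le t_n}\omega(2^j).$$

PROOF. Fix $K\ge1$. Since $\omega(2x)\le2\kappa\omega(x)$, Lemma 5.4 and (5.6) give $\sup_{[0,Kt_n]}|w_n|/p=O_P(d_n)$. By (5.4), (5.5) and (5.8) with $v=1/p$,
$$\sup_{[0,Kt_n]}|\hat G_n-G|=O_P(d_n).$$
On $\{M_n\le Kt_n/2\}$, Lemma 5.2 shows that $\|\hat G_n-G\|_\infty$ exceeds this supremum by at most $2\bar G(Kt_n/2)\le c/n$. By Lemma 5.3, this event has probability as near one as we wish when $K$ is large. □

For the lower bound, (5.1) requires an upper bound on $\hat p_n$ at a data point. An integral bound is not enough, since $C$ may have a singular part. We use the energy and maximum-principle argument of classical potential theory.

**LEMMA 5.6.** *Suppose $\bar C(x)>0$, and let $\nu$ be the law of $Y$ given $Y>x$. For integrable $f\ge0$ and $k\ge1$,*
$$\nu\{y:p*f(y)>k^2p(x)\|f\|_1\}\le2/k.$$

PROOF. By (5.7), for $t>x$,
$$\int_{(x,t]}p(t-y)dC(y)\le p(t)\{\bar C(t)+C(t)-C(x)\}=p(t)\bar C(x).$$
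So $p\star\nu\le p(x)$. Put $\phi(s)=\int_{[s,\infty)}p(y-s)\nu(dy)$. By Fubini's theorem,
$$\int\phi\,d\nu=\int(p\star\nu)\,d\nu\le p(x).$$
Hence $A=\{\phi\le kp(x)\}$ has $\nu(A)\ge1-1/k$.

Fix $s$. If $s'\in A$ and $s'\ge s$, monotonicity of $p$ gives
$$\int_{A\cap[s',\infty)}p(y-s)\nu(dy)\le\phi(s')\le kp(x).$$
Take $s'$ equal to, or decreasing to, the infimum of $A\cap[s,\infty)$. We obtain $\int_Ap(y-s)\nu(dy)\le kp(x)$, which is trivial if that set is empty. Thus $\int_A(p*f)\,d\nu\le kp(x)\|f\|_1$, and Markov's inequality completes the proof. □

**PROPOSITION 5.7.** *Suppose $\alpha=\infty$, and let $\zeta>0$. There exist $x_n\to\infty$ and $c_\zeta>0$ such that, for large $n$ and with probability at least $1-\zeta$, the function $\hat G_n-G$ has a jump of size at least $c_\zeta/(np(t_n))$ in $(x_n,\infty)$.*

PROOF. Fix $k\ge\max(1,1/\lambda)$ with $e^{-k/2}+2/k<\zeta/2$. Let $x=x_n=\inf\{t:\bar C(t)\le k/n\}$. A busy period is at least as long as its first service, so $\bar C\ge\bar G>0$. Hence $x_n\to\infty$ and $p(x_n)\to0$. By (5.1), $C\{x\}=p(x)G\{x\}\le p(x)\bar C(x-)$. So for large $n$,
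$$k/(2n)\le\bar C(x)\le k/n.$$

Define $s$ by $V(s)=n/(2\lambda k)$. By (2.3),
$$\frac s{V(s)}\le m(s)\le m(x)+\frac{\lambda ks}n\le\frac1{p(x)}+\frac s{2V(s)}.$$
Together with Proposition 2.1(i), (ii), this gives
$$p(x)\le2\kappa p(s)\le c_kp(t_n).\tag{5.9}$$

Let $I$ be the first index with $Y_I>x$. Then $P(I>n)\le e^{-k/2}$. The variable $Y_I$ has law $\nu$, and is independent of $(I,\hat\lambda_n,(Y_i)_{i\ne I})$. Put
$$w^\dagger=\hat\lambda_n\Big\{n^{-1}\sum_{i\le n,\,i\ne I}p(\cdot-Y_i)-p\Big\}+q,\qquad r^\dagger=\sum_{j\ge1}(w^\dagger)^{*j}.$$
Then $r^\dagger$ is independent of $Y_I$, and agrees with $r_n$ on $[0,Y_I)$. For $\epsilon\le1$,
$$\|w^\dagger-w_n\|_{(\epsilon t_n)}\le2\hat\lambda_nV(\epsilon t_n)/n\le2\hat\lambda_n\epsilon^{1/\kappa}.$$

By Lemma 5.3 we can therefore choose $K$ and $\epsilon$ so that, for large $n$ and with probability at least $1-\zeta/2$, both $M_n\le Kt_n$ and $\|w^\dagger\|_{(\epsilon t_n)}\le1/2$. The second inequality implies $\int_0^{Kt_n}|r^\dagger|\le e^{K/\epsilon}$.

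Apply Lemma 5.6 conditionally, with $f=|r^\dagger|1_{[0,Kt_n]}$. With probability at least $1-\zeta$, we have $I\le n$ and
$$\hat p_n(Y_I)=p(Y_I)+p*r^\dagger(Y_I)\le(1+k^2e^{K/\epsilon})p(x).$$
By (5.1) and (5.9), the jump of $\hat G_n$ at $Y_I$ is then at least a constant times $1/(np(t_n))$. The jump of $G$ there is at most $\bar C(x)\le k/n$, which is of smaller order. □

We now prove Theorem 4.1(ii). Write
$$d_n=\sum_{j\ge0:\,2^j\le t_n}\Big(\frac{V(2^j)}n\Big)^{1/2}\frac1{V(2^j)p(2^j)}.$$
The first factors have bounded sum by Proposition 2.1(i), and each tends to zero as $n\to\infty$. If $tp(t)^2\to\infty$, the second factors tend to zero as $j\to\infty$. Then $d_n\to0$, and Proposition 5.5 gives consistency.

Otherwise $\alpha=\infty$, and by (2.4) $np(t_n)$ is bounded along a subsequence. Proposition 5.7 then rules out consistency.

For (i), we have $p\ge e^{-\lambda\alpha}$, and $EY<\infty$ by (2.3). The Glivenko–Cantelli theorem, the strong law and Scheffé's lemma show that almost surely $a_n\to a$, both uniformly and in $L^1$. By (5.2), $w_n\to0$ and hence $r_n\to0$ in both norms. By (5.3), $p_n\to p$ and $q_n\to q$ uniformly, which proves (i). □

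### 5.3 *Proof of Theorem 4.2*

Call a sequence of processes $X_n$ *tame* if $\|X_n\|_\infty=O_P(1)$ and, for every $\zeta>0$,
$$\lim_{T\to\infty}\limsup_nP\Big(\sup_{t\ge T}|X_n(t)|>\zeta\Big)=0.$$
Let $D_0$ be the subspace of $D_\infty$ of functions vanishing at infinity. By (5.5), the map $X\mapsto L(pX)$ is a bounded operator on $D_0$ and preserves tameness.

**PROPOSITION 5.8.** *Under* (4.2), *for the sample pair, $W_n$ is tame and converges in distribution in $D_0$ to $(B_C-q*B_C)/p$.*

PROOF. On each compact interval, convergence follows from Donsker's theorem and $pW_n=B_n-q*B_n$. It therefore suffices to verify the displayed condition in the definition of tameness. Note that (4.2) says $\omega(x)\to0$.

We use Talagrand's inequality in the form of Massart (2000), Theorem 3. Let $\Omega$ be the supremum norm of the empirical process over a countable class of functions, bounded by $b$ and with variances at most $\sigma^2$. Then
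$$P(\Omega>2E\Omega+c\sigma\sqrt z+cbz/\sqrt n)\le e^{-z},\qquad z>0.$$
By right-continuity in $t$, this applies to $\Omega_n(x)$. We may take $b=1/p(2x)$ and, by (5.7), $\sigma^2=2b\bar C(x)$. Thus
$$\sigma^2\le c\omega(x)V(x)^{-1/2},\qquad b/\sqrt n\le c\omega(x)\{V(x)/n\}^{1/2}.$$

For large $x$, Lemma 5.4 gives $2E\Omega_n(x)\le\zeta/3$ for all $n$. Choose the largest $z$ for which each of the other two terms is at most $\zeta/3$. Using $e^{-z}\le1/z$, we obtain
$$P(\Omega_n(x)>\zeta)\le c_\zeta\,\omega(x)\big[V(x)^{-1/2}+\{V(x)/n\}^{1/2}\big].$$
Sum over $x=2^jT\le Kt_n$. Since $V(2x)\ge2^{1/\kappa}V(x)$ and $V(Kt_n)\le Kn$, we get, for large $T$,
$$P\Big(\sup_{[T,Kt_n]}|W_n|>\zeta\Big)\le c_{\zeta,K}\sup_{x\ge T}\omega(x).$$

If $S_n\le Kt_n/2$ and $t\ge Kt_n$, then $0\le g_t(Y_i)\le Y_iq(t/2)/p(t)\le cY_i/t$. Hence
$$|W_n(t)|\le\sqrt n\{cS_n/(nt)+\bar G(t)\}\le c/\sqrt n.$$
Now let $n$, then $T$, then $K$ tend to infinity, using Lemma 5.3. □

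**PROPOSITION 5.9.** *For either pair, if $W_n$ is tame, then*
$$\|\sqrt n(G_n-G)-L(pW_n)-\xi_n\psi\|_\infty\to0\quad\textit{in probability}.$$

PROOF. By (5.6), $X_n=\sqrt nw_n/p$ is tame. Fix $K\ge1$. We first show that
$$\sqrt n\sup_{[0,Kt_n]}|r_n-w_n|/p=o_P(1).\tag{5.10}$$
On a fixed interval $[0,T]$, the series (5.2) gives $r_n-w_n=O_P(1/n)$ uniformly. For the rest of the range, (5.8) with $v(t)=\min(1,t/T)/p(t)$ gives
$$\sqrt n\sup_{[T,Kt_n]}\frac{|r_n|+|w_n|}p\le(\Gamma_n+1)\Big\{T^{-1/2}\|X_n\|_\infty+\sup_{t\ge\sqrt T}|X_n(t)|\Big\}.$$
As $\Gamma_n$ does not depend on $T$, (5.10) follows.

Next, $p/p_n\to1$ in probability uniformly on compact intervals, by (5.3). It is $O_P(1)$ uniformly on $[0,Kt_n]$, by (5.8). Since $\sqrt nLw_n$ is tame, $(p/p_n-1)\sqrt nLw_n=o_P(1)$ uniformly on $[0,Kt_n]$.

Combining this with (5.4), (5.5) and (5.10), we have
$$\sup_{[0,Kt_n]}|\sqrt n(G_n-G)-A_n|=o_P(1),\qquad A_n:=\xi_n\bar G+\lambda^{-1}\sqrt nLw_n.$$

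The sequence $A_n$ is tame, and $\sqrt n\bar G(Kt_n/2)\to0$. So $\sqrt n(1-G_n)=o_P(1)$ uniformly on $[Kt_n/2,Kt_n]$. On $\{M_n\le Kt_n/2\}$, Lemma 5.2 extends this to $[Kt_n,\infty)$, where $A_n$ and $\sqrt n\bar G$ are also uniformly $o_P(1)$. Letting $K\to\infty$ gives $\|\sqrt n(G_n-G)-A_n\|_\infty=o_P(1)$.

Finally, substitute (5.6) in $A_n$ and note that $\bar G-Lq/\lambda=\psi$. □

For the sample pair, $\xi_n\to_d\xi$, and $\xi_n$ is independent of $W_n$. So Propositions 5.8 and 5.9 prove sufficiency in Theorem 4.2(i).

If (4.2) fails, then $\alpha=\infty$, and by (2.4) $\sqrt np(t_n)$ is bounded along a subsequence. Along it, Proposition 5.7 shows that $\sqrt n(\hat G_n-G)$ has, with probability at least $1/2$, a jump of size at least $c$ beyond $x_n\to\infty$.

The functional $J_T(f)=\sup_{t\ge T}|f(t)-f(t-)|$ is continuous on $D_\infty$. Any limit $Z$ would therefore satisfy $P(J_T(Z)\ge c)\ge1/2$ for all $T$. This is impossible, since $J_T(f)\to0$ for every $f\in D_\infty$. Part (i) is proved.

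For (ii), suppose $EY^2<\infty$. We have $m_n(t)=1+\lambda_n\int\min(y,t)dC_n(y)$. The functions $\min(\cdot,t)$ form a Vapnik–Červonenkis class with square-integrable envelope, and so a Donsker class. Hence $(\xi_n,\sqrt n(m_n-m))$ has a centred Gaussian limit in $\mathbb R\times D_\infty$. By (5.2) and (5.3),
$$p_n-p=-(\delta+r_n)*(\delta-q)^{*2}*(m_n-m).$$
We showed in Section 5.2 that $\|r_n\|_1\to0$. Since $p\ge e^{-\lambda\alpha}$, expanding the logarithm gives, uniformly on $[0,\infty)$,
$$\sqrt n(H_n-H)=-\xi_nH+\frac{(\delta-q)^{*2}*\sqrt n(m_n-m)}{\lambda p}+o_P(1).\tag{5.11}$$
This proves convergence. The identity $H_n(t)-H(t)=-\int_0^t(G_n-G)$ identifies the limit.

Conversely, convergence implies $\sqrt n(\hat H_n(\infty)-\alpha)=O_P(1)$. Now
$$\bar Y_n=\{e^{\hat\lambda_n\hat H_n(\infty)}-1\}/\hat\lambda_n,$$
so $\sqrt n\{\bar Y_n-(e^{\lambda\alpha}-1)/\lambda\}$ is tight. Thus for some $u>0$ we have $|Ee^{iuY/\sqrt n}|^{2n}\ge1/2$ for all $n$. It follows that $nE\{1-\cos(u(Y_1-Y_2)/\sqrt n)\}$ is bounded. By Fatou's lemma, $Y$ has finite variance, and hence so has $G$. □

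### 5.4 *Proof of Theorem 4.3*

We use the theorem of Giné and Zinn (1990); see van der Vaart and Wellner (1996), Theorem 3.6.1. For a Donsker class with finite envelope, it states that the bootstrap empirical process converges conditionally, in probability, to the limit of the original empirical process.

By Proposition 5.8, the class $\{g_t\}$ is Donsker. Subadditivity of $H$ gives the finite envelope $1/p(y)$. So the theorem applies to $W_n^*(t)=\sqrt n\int g_t\,d(C_n^*-\hat C_n)$. In particular, $W_n^*$ converges unconditionally and is tame.

Proposition 5.9 therefore applies to both pairs. Subtracting the two expansions gives, uniformly,
$$\sqrt n(G_n^*-\hat G_n)=L(pW_n^*)+\lambda^{-1}\sqrt n(\lambda_n^*-\hat\lambda_n)\psi+o_P(1).$$
Given the data, the coefficient of $\psi$ is asymptotically standard normal and independent of $W_n^*$. By Markov's inequality, the remainder is also conditionally negligible, in probability. So the conditional law of the left side converges in probability to that of $Z_G$.

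For $H$, apply the same theorem to the class $\{\min(\cdot,t)\}$. Also
$$E\|C_n^*-\hat C_n\|_1\le\int_0^\infty\min(2\bar C,n^{-1/2})\to0,$$
so $\|r_n\|_1=o_P(1)$ for the bootstrap pair. Thus (5.11) holds for both pairs, and subtraction gives conditional convergence to $Z_H$.

Neither limit is degenerate. Choose $s_0>0$ with $\bar G(s_0)>0$, and then $t>s_0$ with $G(t)>G(t-s_0/2)$. Then $\psi(t)>0$, so $\operatorname{var}Z_G(t)>0$. By right-continuity of $Z_G$, the process $Z_H$ is also almost surely nonzero.

The norm of a tight centred Gaussian element has no atom, except possibly at the left end of its support (Tsirelson (1975)), and that end is $0$. So in each case the distribution function $F$ of the limiting norm is continuous. The true distribution functions converge uniformly to $F$, and so do the bootstrap ones, in probability. Hence $F$ evaluated at the bootstrap quantile tends to $\beta$ in probability, and the coverage probability tends to $\beta$. □

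## 6. Examples

We first confirm the rate suggested in Section 3.

**PROPOSITION 6.1.** *Suppose $\lambda t\bar G(t)\to\theta\in[0,1)$. If $\theta<1/3$, then* (4.2) *holds. If $\theta>1/3$, then $\|\hat G_n-G\|_\infty$ is of exact order*
$$\frac1{np(t_n)}=n^{-(1-2\theta)/(1-\theta)+o(1)},$$
*in the sense that the ratio and its reciprocal are both $O_P(1)$.*

PROOF. The functions $p$, $V$ and $\omega$ are regularly varying, with indices $-\theta$, $1-\theta$ and $(3\theta-1)/2$. This gives the first claim, and $t_n=n^{1/(1-\theta)+o(1)}$. If $\theta>1/3$, the terms of $d_n$ eventually grow geometrically. So $d_n\le c\omega(t_n)/\sqrt n=c/(np(t_n))$. Now apply Propositions 5.5 and 5.7. □

For instance, take $\bar G(t)=1/(1+t)$ and $\lambda<1$, so that $p(t)=(1+t)^{-\lambda}$. The central limit theorem holds exactly for $\lambda<1/3$, and consistency in probability exactly for $\lambda<1/2$.

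Our last result shows that a condition such as (R) is needed.

**PROPOSITION 6.2.** *For each $\lambda>0$ there is a law $G$ such that $EY^\gamma<\infty$ for all $0<\gamma<1$, but $\|\hat G_n-G\|_\infty$ is not bounded in probability.*

PROOF. Let $\sum'$ denote summation over the sample with one longest busy period omitted. Put $R_n=\sum Z_i+\sum'Y_i$ and $b=1/(2R_n)$. On $(0,M_n)$, (2.2) reads
$$\hat p_n'(t)=\hat\lambda_n\Big\{n^{-1}{\sum}'\hat p_n(t-Y_i)-\hat p_n(t)\Big\}.$$
Since $b\sum Z_i+\sum'(e^{bY_i}-1)\le1$, the function $e^{-bt}$ satisfies the same relation with $\ge$. The step argument of Lemma 5.2 then gives $\hat p_n(M_n)\le e^{-bM_n}$. By (5.1),
$$\|\hat G_n\|_\infty\ge n^{-1}\exp\{M_n/(2R_n)\}.\tag{6.1}$$

Let $F$ be a service law with bounded support. Let $N$ be the number served in one of its cycles, so that $1\le EN<\infty$. Modify $F$ by making each customer *long* with probability $\epsilon=1/(nEN)$. A long customer has service time $T=\sqrt{\log n}/(\lambda\epsilon)$.

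A cycle now contains a long customer with probability $1-E(1-\epsilon)^N\sim1/n$. So with probability tending to $e^{-1}$, exactly one of the first $n$ cycles does. The cycles without long customers have expected total length $O(n)$, so $R_n=O_P(n)$ on this event.

The gaps between long arrivals are exponential with mean $1/(\lambda\epsilon)$, and each exceeds $T$ with probability $e^{-\sqrt{\log n}}$. With probability tending to one, the first $\lceil\log^3n\rceil$ gaps are all less than $T$ and have sum greater than $n\log^2n$. The busy period containing the first long customer is then longer than $n\log^2n$. By (6.1), $P(\|\hat G_n\|_\infty>n)>1/3$ for large $n$.

Start from the unit mass at $1$ and repeat this modification, with $n=n_j$ at stage $j$ and $n_{j+1}\ge n_j^4$. The laws converge in total variation to some $G$. The event at stage $j$ depends on an almost surely finite number of service times. So if the later $n_i$ are large enough, its probability under $G$ still exceeds $1/4$.

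Finally, for large $t$,
$$H(t)\le1+\sum_j\epsilon_j\min(t,T_j)\le1+\lambda^{-1}\sum_{n_j\le t}\sqrt{\log n_j}+\sum_{n_j>t}\frac t{n_j}=O(\sqrt{\log t}).$$
By (2.3), $\bar C(t)\le1/(\lambda tp(t))=t^{-1+o(1)}$, which gives the moments. □

*Note.* Consistency can be restored by changing the estimator. The distribution function $\check G_n(t)=\min\{1,\sup_{s\le t}\hat G_n(s)\}$ satisfies, for every $T$,
$$\|\check G_n-G\|_\infty\le\sup_{[0,T]}|\hat G_n-G|+\bar G(T).$$
The identities (5.2)–(5.4) do not use (R), and $\|w_n\|_\infty\to0$ almost surely. Hence $\check G_n$ is strongly uniformly consistent whenever the busy periods are finite.
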